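\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathrm{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sn}{\bar s}
\newcommand{\wb}{w_{\beta}}
\newcommand{\wq}{\widetilde w_{\beta}}
\newcommand{\owb}{\overline w_{\beta}}
\newcommand{\lb}{\ell_{\beta}}
\newcommand{\ks}{\mathrm{ks}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\tm}{\mathrm{time}}

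\title{On Pathwise Error Bounds in\\ Distributional Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gerstenberg, Neininger and Spiegel on the accuracy and running time of their plain algorithm for distributional policy evaluation with unbounded rewards. The output of the algorithm is the law of the return evaluated by Horner's rule with rounding. The rounding errors telescope, and a single random series dominates the errors of all iterations. Neither a contraction property of the Bellman operator nor a tail integral is needed. The projection error bounds and the rates in Cram\'er-type and Kolmogorov--Smirnov distances and for densities follow from the same coupling.

For orders below one, the Wasserstein distance in the theorem has to be read as a minimum over couplings. We show that the statement is false for the quantile formula by which it was originally defined.
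\end{abstract}

\section{Introduction}

Distributional Reinforcement Learning is concerned with the whole law of the discounted return in a Markov decision process (MDP), see \citet{bdr2023}. For a fixed policy, \emph{Distributional Dynamic Programming} approximates this law by alternating the Distributional Bellman Operator (DBO) with a projection onto finitely supported distributions. For a fixed grid we refer to \citet{row18}. Grids that are refined from step to step were used for other fixed-point equations by \citet{dene02} and \citet{knne08}.

\citet{gns24}, abbreviated GNS below, treat unbounded and heavy-tailed rewards by grids that become both finer and wider. Their main quantitative result, the second theorem in their Section~5.1, gives the Wasserstein error and the running time of this \emph{plain parameter algorithm} under a polynomial moment assumption. Their proof, the only one we know of, works with distributions. It uses that the return distribution is a fixed point of the DBO and has finite moments, and that the DBO contracts every homogeneous, regular and convex metric. This reduces the problem to projection errors. These are bounded by tail integrals of the iterates, which are compared with tail integrals of the rewards and then estimated by Beta integrals.

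In the present paper we argue on one trajectory instead. After recalling the algorithm in Section~\ref{sec:setting}, we observe in Section~\ref{sec:path} that its $n$-th output, for grids centred at $0$, is the law of
\[
X_n=q_n\Big(R_0+\gamma\, q_{n-1}\big(R_1+\dots+\gamma\, q_1(R_{n-1})\cdots\big)\Big),
\]
where $R_0,R_1,\dots$ are the rewards and $q_k$ rounds to the $k$-th grid. The return $G=\sum_t\gamma^tR_t$ is built from the same rewards, so the two can be subtracted. In Section~\ref{sec:main} this gives $|G-X_n|\le a_nZ$ with a deterministic rate $a_n$ and an explicit random variable $Z$ that does not depend on $n$. The theorem follows by taking one expectation. These two subsections contain the complete proof.

The remaining parts are supplements. Section~\ref{sec:pe} recovers the projection error bounds of GNS. Their bounds in the Birnbaum--Orlicz distances, originally derived by a separate calculation, turn out to follow from the Wasserstein bounds. Section~\ref{sec:ks} treats uniform distances, and the appendix contains the counterexample announced in Remark~\ref{rem:metric}.

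The ingredients have precedents. Composing random maps in reverse order to obtain pathwise convergence is the method of backward iteration, see \citet{difr99}. The telescoping sum is familiar from the rounding analysis of Horner's rule, see Chapter~5 of \citet{hi02}. \citet{knne08} also work with rounded random variables, but iterate forwards and choose a new optimal coupling in each step. We borrow from them the inequality $n\le(t+1)(n-t)$. The observation that only the part of a reward beyond $(1-\gamma)$ times the half-width of the grid can be cut off is from Appendix~A.3 of GNS.

\subsection{Notations}

We write $\cL(X)$ for the law of $X$, and $F_\mu$, $F_\mu^{-1}$ for the distribution function (CDF) and the quantile function of a law $\mu$ on $\bR$. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $x^+=x\vee0$. For $\beta\in(0,\infty)$ let
\[
c=1\wedge\beta,\qquad \|Y\|_\beta=\bE\big[|Y|^\beta\big]^{1/(1\vee\beta)}.
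\]
For constants $b_t\ge0$ and random variables $Y_t\ge0$ we have
\begin{equation}\label{eq:norm}
\Big\|\sum\nolimits_{t\ge0}b_tY_t\Big\|_\beta\le\sum\nolimits_{t\ge0}b_t^{\,c}\,\|Y_t\|_\beta,
\end{equation}
by Minkowski's inequality if $\beta\ge1$ and by subadditivity of $x\mapsto x^\beta$ if $\beta<1$. The \emph{Wasserstein distance} is
\[
\wb(\mu,\nu)=\inf\big\{\|X-Y\|_\beta:\cL(X)=\mu,\ \cL(Y)=\nu\big\}.
\]
For $\beta\in[1,\infty)$ the \emph{Birnbaum--Orlicz distance} $\lb(\mu,\nu)$ is the $L^\beta(\bR)$-norm of $F_\mu-F_\nu$, and $\ks(\mu,\nu)$ is its supremum norm. For families of laws indexed by states, a bar over a distance means the maximum over the states.

\begin{remark}[Orders below one]\label{rem:metric}
GNS define the Wasserstein distance by the formula $\wq(\mu,\nu)=\|F_\mu^{-1}(U)-F_\nu^{-1}(U)\|_\beta$ with $U$ uniform on $(0,1)$. For $\beta\ge1$ it is classical that $\wq=\wb$, see Section~2.2 of \citet{vi03}. For $\beta<1$ the two differ, and the contraction property used by GNS belongs to $\wb$ only. In fact their theorem fails for $\wq$, for every $\beta<1$ and in both of its parts, see Proposition~\ref{prop:counter}. We therefore state it for $\wb$.
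\end{remark}

\section{The Bellman operator and the plain algorithm}\label{sec:setting}

Fix an MDP with finite sets $\cS$ and $\cA$ of states and actions, transition probabilities $p$, policy $\pi$ and discount factor $\gamma\in(0,1)$. Given the past and $S_t=s$, the pair $(A_t,S_{t+1})$ equals $(a,\sn)$ with probability $\pi(a|s)p(\sn|s,a)$, and the reward $R_t$ is then drawn independently from a prescribed law $\cL(R_{sa\sn})$. Let $\bP_s$ and $\bE_s$ refer to the start $S_0=s$. We assume, for some $\alpha>0$,
\begin{itemize}
\item[] (A1.P$\alpha$):\quad $\bE[|R_{sa\sn}|^\alpha]<\infty$ for all $s,a,\sn$.
\end{itemize}
The law of each $R_t$ is a mixture of the finitely many reward laws, hence
\begin{equation}\label{eq:moment}
\sup\nolimits_{s,t}\,\bE_s\big[|R_t|^\alpha\big]<\infty.
\end{equation}
By \eqref{eq:norm} the return $G=\sum_{t\ge0}\gamma^tR_t$ converges absolutely almost surely. The goal is to approximate $\eta^*=[\eta^*_s:s\in\cS]$, where $\eta_s^*$ is the law of $G$ under $\bP_s$. The DBO maps a family of laws $\eta=[\eta_s:s\in\cS]$ to the family $\cT\eta$ with components
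\[
\cT_s\eta=\sum\nolimits_{a,\sn}\pi(a|s)\,p(\sn|s,a)\,\cL(R_{sa\sn}+\gamma Y_{\sn}),
\]
where $Y_{\sn}$ has law $\eta_{\sn}$ and is independent of $R_{sa\sn}$.

\begin{definition}[Plain parameter algorithm of GNS]
Let $z\in\bR$, and let $M:\bN\to\bN$ and $W:\bN\to(0,\infty)$ be non-decreasing. The $k$-th grid consists of $M(k)$ equidistant points with endpoints $z\pm W(k)$, or of $z$ alone if $M(k)=1$. Let $q_k(x)$ be the point of this grid nearest to $x$, the smaller one in case of a tie. Put $\eta_s^{(0)}=\delta_z$, and let $\eta_s^{(k)}$ be the image of $\cT_s\eta^{(k-1)}$ under $q_k$.
\end{definition}

As in GNS, $p$ and $\pi$ are known, $|\cS|$ and $|\cA|$ count as constants, and evaluating a reward CDF takes constant time. Put $M(0)=1$. Each of the $M(k)$ weights of $\eta_s^{(k)}$ is an increment of the CDF of $\cT_s\eta^{(k-1)}$, which is a mixture of $\cO(M(k-1))$ shifted reward CDFs. So the time needed to compute $\eta^{(n)}$ is
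\begin{equation}\label{eq:time}
\tm(n)=\cO\Big(\sum\nolimits_{k=1}^nM(k-1)M(k)\Big).
\end{equation}

Subtracting $(1-\gamma)z$ from all rewards and $z$ from all grid points shifts $\eta^*$, $\eta^{(k)}$ and $\cT\eta^{(k)}$ by $-z$. This changes no distance and preserves the moment assumption. From now on we take $z=0$.

\section{Bounding the error along a trajectory}

\subsection{The Rounded Return}\label{sec:path}

For $t\in\bN_0$ and $k\in\bN$ define
\[
X_0^{(t)}=0,\qquad X_k^{(t)}=q_k\big(R_t+\gamma X_{k-1}^{(t+1)}\big),
\]
and write $X_n=X_n^{(0)}$. For integers $k$ and $x\in\bR$ let
\[
e_k(x)=\begin{cases}2W(k)/M(k)+\big(|x|-(1-\gamma)W(k)\big)^+,&k\ge1,\\ |x|,&k\le0.\end{cases}
\]

\begin{lemma}\label{lem:path}
Under $\bP_s$, the variable $X_n$ has law $\eta_s^{(n)}$, and $|G-X_n|\le\sum_{t\ge0}\gamma^te_{n-t}(R_t)$ almost surely.
\end{lemma}

\begin{proof}
The first claim holds for $n=0$. Suppose it holds for $n-1$. The variable $X_{n-1}^{(1)}$ is $X_{n-1}$ evaluated on the shifted rewards $R_1,R_2,\dots$. By the Markov property, its conditional law given $(A_0,S_1,R_0)$ is $\eta^{(n-1)}_{S_1}$. Hence $R_0+\gamma X_{n-1}^{(1)}$ has law $\cT_s\eta^{(n-1)}$, and $X_n$ has law $\eta_s^{(n)}$.

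Every point of $[-W(k),W(k)]$ is within $2W(k)/M(k)$ of the $k$-th grid, so
\[
|y-q_k(y)|\le 2W(k)/M(k)+(|y|-W(k))^+\qquad\text{for all }y\in\bR.
\]
Since $|X_{k-1}^{(t+1)}|\le W(k)$, this gives
\begin{equation}\label{eq:step}
\big|R_t+\gamma X_{k-1}^{(t+1)}-X_k^{(t)}\big|\le e_k(R_t),\qquad k\ge1.
\end{equation}
The second claim now follows from the telescoping identity
\[
G-X_n=\sum_{t<n}\gamma^t\big(R_t+\gamma X_{n-t-1}^{(t+1)}-X_{n-t}^{(t)}\big)+\sum_{t\ge n}\gamma^tR_t.\qedhere
\]
\end{proof}

\subsection{Accuracy and Running Time}\label{sec:main}

Let $n^*(\varepsilon)=\min\{n\in\bN:\owb(\eta^{(n)},\eta^*)\le\varepsilon\}$. Asymptotic statements refer to $n\to\infty$ and $\varepsilon\to0$.

\begin{theorem}[GNS]\label{thm:main}
Assume (A1.P$\alpha$), let $0<\beta<\alpha$ and $h=\frac{1\vee\beta}{\beta}\frac{\alpha}{\alpha-\beta}$. Suppose that
\[
M(n)=\Theta\big(\rho_n^{-h}\big),\qquad W(n)=\Theta\big(\rho_n^{-\beta h/\alpha}\big),
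\]
where either (a) $\rho_n=n^{-r}$ with $r>0$, or (b) $\rho_n=\theta^n$ with $\theta\in(\gamma^c,1)$. Then
\[
\owb(\eta^{(n)},\eta^*)=\cO(\rho_n),
\]
and in the respective cases
\begin{align*}
\text{(a)}\quad n^*(\varepsilon)&=\cO(\varepsilon^{-1/r}),&\tm(n)&=\cO(n^{2hr+1}),&\tm(n^*(\varepsilon))&=\cO(\varepsilon^{-2h-1/r}),\\
\text{(b)}\quad n^*(\varepsilon)&\le\frac{\log\varepsilon}{\log\theta}+\cO(1),&\tm(n)&=\cO(\theta^{-2hn}),&\tm(n^*(\varepsilon))&=\cO(\varepsilon^{-2h}).
\end{align*}
\end{theorem}

\begin{proof}
Let $\kappa=\alpha/\beta>1$. Put $a_k=\rho_k^{1/c}$ for $k\ge1$ and $a_k=1$ for $k\le0$. As $h(1-1/\kappa)=1/c$, both $W(k)/M(k)$ and $W(k)^{1-\kappa}$ are $\Theta(a_k)$. We have $(|x|-w)^+\le w^{1-\kappa}|x|^\kappa$ for $w>0$, and $|x|\le1+|x|^\kappa$. Hence there is a constant $C$ with
\[
e_k(x)\le C\,a_k\,(1+|x|^\kappa)\qquad\text{for all integers $k$ and all }x\in\bR.
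\]
Moreover, for all $n\ge1$ and $t\ge0$,
\begin{equation}\label{eq:shift}
\gamma^ta_{n-t}\le a_nb_t\qquad\text{with}\qquad
b_t=\begin{cases}\gamma^t(t+1)^{r/c}&\text{in case (a)},\\ \gamma^t\theta^{-t/c}&\text{in case (b)}.\end{cases}
\end{equation}
This is $n\le(t+1)\big((n-t)\vee1\big)$ in case (a), and $n-t\le(n-t)^+$ in case (b). Lemma~\ref{lem:path} yields
\begin{equation}\label{eq:dom}
|G-X_n|\le a_nZ\quad\text{for all }n\ge1,\qquad\text{where }Z=C\sum\nolimits_{t\ge0}b_t\big(1+|R_t|^\kappa\big).
\end{equation}
In both cases $\sum_tb_t^{\,c}<\infty$. Since $\kappa\beta=\alpha$, it follows from \eqref{eq:norm} and \eqref{eq:moment} that $\|Z\|_\beta<\infty$ under every $\bP_s$. Thus
\[
\wb(\eta_s^{(n)},\eta_s^*)\le\|G-X_n\|_\beta\le\rho_n\|Z\|_\beta ,
\]
which is the error bound. Solving $\rho_n\|Z\|_\beta\le\varepsilon$ for $n$ bounds $n^*(\varepsilon)$. By \eqref{eq:time} we have $\tm(n)=\cO(\sum_{k=1}^n\rho_k^{-2h})$, which is $\cO(n^{2hr+1})$ in case (a) and $\cO(\theta^{-2hn})$ in case (b). Inserting the bound on $n^*(\varepsilon)$ gives the last claims.
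\end{proof}

\subsection{Projection Errors and Birnbaum--Orlicz Distances}\label{sec:pe}

The first theorem in Section~5.1 of GNS bounds the projection errors $\PE(\mathrm d,k)=\bar{\mathrm d}(\eta^{(k)},\cT\eta^{(k-1)})$ for $\mathrm d=\wq$ and $\mathrm d=\lb$, with arbitrary $M$ and $W$. We did not need this result, but it can be read off from \eqref{eq:step}. The following elementary comparison reduces the second family of distances to the first. A version for smooth maps, with the maximal displacement on the right, is contained in Theorem~3.1 of \citet{le25}.

\begin{lemma}\label{lem:compare}
For $\beta\in[1,\infty)$ we have $\lb\le w_{1/\beta}$.
\end{lemma}

\begin{proof}
If $\cL(X)=\mu$ and $\cL(Y)=\nu$, then $F_\mu-F_\nu=\bE[1_{[X,\infty)}-1_{[Y,\infty)}]$. The function inside the expectation has $L^\beta(\bR)$-norm $|X-Y|^{1/\beta}$. Minkowski's integral inequality gives $\lb(\mu,\nu)\le\bE[|X-Y|^{1/\beta}]=\|X-Y\|_{1/\beta}$.
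\end{proof}

In particular, Theorem~\ref{thm:main} with $1/\beta$ in place of $\beta$ gives rates and running times for $\lb$.

\begin{proposition}\label{prop:pe}
Let $\beta\in(0,\infty)$, $k\in\bN$ and $w=(1-\gamma)W(k)$. Then
\[
\PE(\wb,k)\le\PE(\wq,k)\le\big(2W(k)/M(k)\big)^c+T^{1/(1\vee\beta)},
\]
where, with maxima over all $s,a,\sn$, one may take
\[
T=\begin{cases}
\beta^\beta(\alpha-\beta)^{\alpha-\beta}\alpha^{-\alpha}\,\max\bE\big[|R_{sa\sn}|^\alpha\big]\;w^{\beta-\alpha}&\text{for any }\alpha>\beta,\\[2pt]
\big(\beta/(\mathrm e\lambda)\big)^\beta\,\max\bE\big[\mathrm e^{\lambda|R_{sa\sn}|}\big]\;\mathrm e^{-\lambda w}&\text{for any }\lambda>0,\\[2pt]
0&\text{if all }|R_{sa\sn}|\le w\text{ a.s.}
\end{cases}
\]
For $\beta\ge1$, the error $\PE(\lb,k)$ obeys these bounds with $1/\beta$ in place of $\beta$.
\end{proposition}

\begin{proof}
Under $\bP_s$ the variable $Y=R_0+\gamma X_{k-1}^{(1)}$ has law $\cT_s\eta^{(k-1)}$. As $q_k$ is non-decreasing, $(Y,q_k(Y))$ is the quantile coupling of this law and $\eta_s^{(k)}$. By \eqref{eq:step}, their $\wq$-distance is at most $\|e_k(R_0)\|_\beta$. Apply \eqref{eq:norm}, and bound $\bE_s[((|R_0|-w)^+)^\beta]$ by means of
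\[
\max_{x\ge w}\frac{(x-w)^\beta}{x^\alpha}=\frac{\beta^\beta(\alpha-\beta)^{\alpha-\beta}}{\alpha^\alpha}\,w^{\beta-\alpha},\qquad
\max_{x\ge w}\frac{(x-w)^\beta}{\mathrm e^{\lambda x}}=\Big(\frac{\beta}{\mathrm e\lambda}\Big)^\beta\mathrm e^{-\lambda w}.
\]
The last claim follows from Lemma~\ref{lem:compare}.
\end{proof}

These are the six rates in the projection error theorem of GNS.

\section{Uniform bounds for distribution functions and densities}\label{sec:ks}

The uniform rates that result from Section~6.1 of GNS also follow from \eqref{eq:dom}. The two arguments below are those of Lemma~5.1 in \citet{fija02} and Lemma~2.7 in \citet{knne08}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let every $F_{\eta_s^*}$ be $\varrho$-H\"older continuous, and put $\varepsilon_n=\rho_n^{(1\vee\beta)\varrho/(\varrho+\beta)}$.
\begin{itemize}
\item[(a)] We have $\overline{\ks}(\eta^{(n)},\eta^*)=\cO(\varepsilon_n)$.
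\item[(b)] If $\eta_s^*$ has a $\tau$-H\"older continuous density $f_s^*$, then with $u_n=\varepsilon_n^{1/(1+\tau)}$,
\[
\sup_{x\in\bR}\bigg|\frac{F_{\eta_s^{(n)}}(x+u_n)-F_{\eta_s^{(n)}}(x-u_n)}{2u_n}-f_s^*(x)\bigg|=\cO\big(\varepsilon_n^{\tau/(1+\tau)}\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:dom} and Markov's inequality, uniformly in $x\in\bR$ and $u>0$,
\[
\big|\bP_s[X_n\le x]-\bP_s[G\le x]\big|\le\bP_s[|G-x|\le u]+\bP_s[a_nZ>u]=\cO\big(u^\varrho+(a_n/u)^\beta\big).
\]
Take $u=a_n^{\beta/(\varrho+\beta)}$ and note that $a_n^\beta=\rho_n^{1\vee\beta}$.

(b) Replacing $\eta_s^{(n)}$ by $\eta_s^*$ changes the difference quotient by $\cO(\varepsilon_n/u_n)$. The new quotient is the average of $f_s^*$ over $[x-u_n,x+u_n]$, which is $f_s^*(x)+\cO(u_n^\tau)$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The quantile formula for orders below one}

The following justifies Remark~\ref{rem:metric}. It is not used in any proof above.

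\begin{proposition}\label{prop:counter}
Let $\beta\in(0,1)$ and $\alpha>\beta/(1-\beta)$, and choose $\sigma$ with $\alpha<\sigma<\alpha/\beta-1$. Consider one state, one action and rewards with $\bP[R_t>x]=(1+x)^{-\sigma}$ for $x\ge0$, so that (A1.P$\alpha$) holds. For $z=0$ and all $\rho_n,M,W$ as in Theorem~\ref{thm:main} we have
\[
\wq(\eta^{(n)},\eta^*)/\rho_n\longrightarrow\infty.
\]
\end{proposition}

\begin{proof}
The rewards are independent, with a density that is positive on $(0,\infty)$ and bounded by $\sigma$. Write $G=R_0+\gamma G'$, where $G'$ is a copy of $G$ independent of $R_0$. This shows that the CDF $F$ of $G$ is $\sigma$-Lipschitz. It also shows that $\bP[G\in I]>0$ for $I=[x_0+2,x_0+3]$, where $x_0>0$ is fixed with $F(x_0)>0$.

As $R_t\ge0$, the argument of $q_k$ in the definition of $X_k^{(t)}$ is at least $-W(k)$. Therefore
\[
X_k^{(t)}\le R_t+\gamma X_{k-1}^{(t+1)}+2W(k)/M(k).
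\]
Let $D_n=2\sum_{t<n}\gamma^tW(n-t)/M(n-t)$, which is $\cO(a_n)$ by \eqref{eq:shift}, and let $V_n=X_n-D_n$. Iterating the last inequality $n$ times, respectively $m\wedge n$ times, gives
\[
V_n\le G\qquad\text{and}\qquad V_n\le\sum\nolimits_{t<m}\gamma^tR_t+\gamma^mW(n)\quad\text{for all }m\in\bN_0.
\]
Take the smallest $m$ with $\gamma^mW(n)\le1$, so that $\gamma^{-m}=\Theta(W(n))$. On the event
\[
E_n=\Big\{\sum\nolimits_{t<m}\gamma^tR_t\le x_0\Big\}\cap\big\{\gamma^mR_m>x_0+3\big\}
\]
we have $V_n\le x_0+1$ and $G>x_0+3$. The two events defining $E_n$ are independent, and the first has probability at least $F(x_0)$. Hence $\Delta_n:=\bP[E_n]/\sigma=\Theta(W(n)^{-\sigma})$. For $n$ so large that $\Delta_n\le1$, and all $x\in I$,
\[
\bP[V_n\le x-\Delta_n]\ge F(x-\Delta_n)+\bP[E_n]\ge F(x).
\]
Consequently $F_{\eta^{(n)}}^{-1}(u)\le F^{-1}(u)-\Delta_n+D_n$ whenever $F^{-1}(u)\in I$, and so
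\[
\wq(\eta^{(n)},\eta^*)\ge\bP[G\in I]\,\big((\Delta_n-D_n)^+\big)^\beta.
\]
Since $a_n=\Theta(W(n)^{1-\alpha/\beta})$ and $\sigma<\alpha/\beta-1$, we have $(\Delta_n-D_n)/a_n\to\infty$. The claim follows from $a_n^\beta=\rho_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellemare et~al.(2023)]{bdr2023}
M.~G. Bellemare, W.~Dabney and M.~Rowland.
\emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem[Devroye and Neininger(2002)]{dene02}
L.~Devroye and R.~Neininger.
Density approximation and exact simulation of random variables that are solutions of fixed-point equations.
\emph{Advances in Applied Probability}, 34:441--468, 2002.

\bibitem[Diaconis and Freedman(1999)]{difr99}
P.~Diaconis and D.~Freedman.
Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.

\bibitem[Fill and Janson(2002)]{fija02}
J.~A. Fill and S.~Janson.
Quicksort asymptotics. \emph{Journal of Algorithms}, 44:4--28, 2002.

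\bibitem[Gerstenberg, Neininger and Spiegel(2024)]{gns24}
J.~Gerstenberg, R.~Neininger and D.~Spiegel.
On policy evaluation algorithms in distributional reinforcement learning.
arXiv:2407.14175, 2024.

\bibitem[Higham(2002)]{hi02}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem[Knape and Neininger(2008)]{knne08}
M.~Knape and R.~Neininger.
Approximating perpetuities.
\emph{Methodology and Computing in Applied Probability}, 10:507--529, 2008.

\bibitem[Leeb(2025)]{le25}
W.~Leeb.
On sliced Cram\'er metrics. arXiv:2508.02678, 2025.

\bibitem[Rowland et~al.(2018)]{row18}
M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos and Y.~W. Teh.
An analysis of categorical distributional reinforcement learning.
In \emph{Proceedings of AISTATS}, 2018. arXiv:1802.08163.

\bibitem[Villani(2003)]{vi03}
C.~Villani.
\emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

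\end{thebibliography}

\end{document}
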